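\documentclass{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\fnorm}[1]{\lVert#1\rVert_F}
\newcommand{\twonorm}[1]{\lVert#1\rVert_2}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}[1]{\mathbf{P}\left(#1\right)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{A\!}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Frobenius Rate\\ for Time Varying Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse inverse covariance matrix that drifts over time can be estimated by
applying the graphical lasso to a kernel weighted sample covariance. Zhou,
Lafferty and Wasserman found a rate of convergence for this estimator in the
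Frobenius norm. Their proof, like the later proofs of such rates, bounds the
curvature of the likelihood near the truth and then extends the conclusion by
convexity. We give a proof that needs neither step. It rests on the sign in the
first-order condition and on the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$.
Two of the original hypotheses turn out to be unnecessary.
\end{abstract}

\section{Introduction}

Consider a Gaussian vector in $\mathbb{R}^p$ with covariance $\Sigma$. The edges
of its conditional independence graph are the nonzero off-diagonal entries of
$\Theta=\Sigma^{-1}$. When the number $s$ of these entries is small and the data
are iid, $\Theta$ can be estimated by $\ell_1$ penalized likelihood;
see~\cite{BGD08,FHT08,RBLZ08}. Zhou, Lafferty and Wasserman~\cite{ZLW08} allowed
$\Sigma$ to change from one observation to the next. Their main theorem
\cite[Section~4]{ZLW08} says that a kernel smoothed version of the estimator,
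based on $n$ time steps, satisfies
\begin{equation}\label{eq:rate}
\fnorm{\hat\Theta_n(t)-\Theta(t)}=O_P(r_n),\qquad
r_n=\sqrt{\frac{(p+s)\log n}{n^{2/3}}}.
\end{equation}

The proofs that we know of this rate, and of its iid counterpart, are local.
Following~\cite{RBLZ08}, the proof in~\cite{ZLW08} expands the log determinant
to second order and bounds an integral of Kronecker products. It deduces that
the objective is larger on a small sphere around $\Theta(t)$ than at the center,
and uses convexity to trap the minimizer inside the sphere. Later accounts are
shorter, but they keep both the Hessian bound and the localization;
see~\cite{JvdG18,Wai19,RH23}. The same holds for~\cite{STLZ17,YCP22}, which start
from first-order conditions and localize by means of an auxiliary point between
the estimator and the truth.

In this paper we replace all of this with one global inequality. If the penalty
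level $\lambda$ dominates the entrywise error of the input covariance, then
\begin{equation}\label{eq:intro}
\fnorm{\hat\Theta-\Theta}\le
2\lambda\sqrt{p+s}\;\twonorm{\Theta}\,\twonorm{\hat\Theta}.
\end{equation}
The unknown factor $\twonorm{\hat\Theta}$ appears only to the first power, so
the triangle inequality removes it and gives~\eqref{eq:rate}. The paper contains
(i) a proof of~\eqref{eq:intro} in a few lines, with no second derivative, no
localization and no appeal to convexity, (ii) a self-contained derivation
of~\eqref{eq:rate}, without the bound on $\Sigma''(t)$ or the lower bound on the
spectrum of $\Theta(t)$ assumed in~\cite{ZLW08}, and (iii) examples showing that
two conditions, used in the proof in~\cite{ZLW08} but left out of the statement,
cannot be omitted.

The ingredients are familiar. The closest argument we know is that of Soloff,
Guntuboyina and Jordan~\cite{SGJ20}. For a sign constrained estimator, they bound
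the symmetrized Stein loss, a multiple of
$\tr\{(\Sigma-\hat\Theta^{-1})(\hat\Theta-\Theta)\}$, directly from first-order
conditions. They also note that this loss is comparable to the squared Frobenius
error when both spectra are bounded. The same divergence appears with an $\ell_1$
penalty, on bounded sets of matrices, in~\cite{STZ16,CXZ24}. The identity for a
difference of inverses is used in~\cite[Lemma~2]{GRRMW12} to analyze an algorithm
for the graphical lasso, and a related global monotonicity bound holds for all
self-concordant functions~\cite[Section~4.1]{Nes04}. What we have not found in
earlier work is~\eqref{eq:intro}, or its use to dispense with any preliminary
control of $\hat\Theta$. No result from these papers is assumed below.

\section{The Model and Method}

We observe independent vectors $Z_k\sim N(0,\Sigma(t_k))$ at the times
$t_k=k/n$, $k=0,\ldots,n$, where $\Sigma(t)=(\sigma_{ij}(t))\succ0$. The
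dimension $p$ and the function $\Sigma(\cdot)$ may depend on $n$. Fix
$t_0\in[0,1]$ and put $\Sigma_0=\Sigma(t_0)$ and $\Theta_0=\Sigma_0^{-1}$. Given
a kernel $K$ and a bandwidth $h$, let
\[
\hat S=\sum_{k=0}^n w_kZ_kZ_k^T,\qquad
w_k=\frac{K((t_k-t_0)/h)}{\sum_{\ell}K((t_\ell-t_0)/h)}.
\]
For $\lambda=\lambda_n>0$, the estimator of~\cite{ZLW08} is
\begin{equation}\label{eq:estimator}
\hat\Theta=\hat\Theta_n(t_0)=\arg\min_{\Theta\succ0}
\big\{\tr(\Theta\hat S)-\log\det\Theta+\lambda|\Theta|_1\big\},
\end{equation}
where $|\Theta|_1=\sum_{i,j}|\theta_{ij}|$. The minimum is attained. Indeed, if
$\mu_i$ are the eigenvalues of $\Theta$, then the objective is at least
$\sum_i(\lambda\mu_i-\log\mu_i)$, so its sublevel sets are compact.

\begin{assumption}\label{as:kernel}
The kernel $K$ is symmetric, nonnegative, zero outside $[-1,1]$, and Riemann
integrable (hence bounded) with integral one. The bandwidth satisfies
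$h\asymp n^{-1/3}$.
\end{assumption}

\begin{assumption}\label{as:smooth}
There are constants $C_0$ and $v$ such that
$|\sigma_{ij}(t)-\sigma_{ij}(u)|\le C_0|t-u|$ and $\sigma_{ii}(t)\le v$ for all
$i,j$ and all $t,u\in[0,1]$.
\end{assumption}

\subsection{Notation}
For a matrix $W$, we write $\fnorm{W}$ for the Frobenius norm, $\twonorm{W}$ for
the operator norm, and $|W|_\infty=\max_{i,j}|W_{ij}|$. The least eigenvalue of a
symmetric $W$ is $\varphi_{\min}(W)$. The number of nonzero off-diagonal entries
of $\Theta_0$ is $s$, so that $\Theta_0$ has $p+s$ nonzero entries in all. We
write $\hat\Theta=(\hat\theta_{ij})$ and
$\hat\Sigma=\hat\Theta^{-1}=(\hat\sigma_{ij})$. Finally, $w=\max_kw_k$, and $g$
denotes a standard normal variable.

\section{Risk Consistency}

Randomness enters the analysis only through the following entrywise bound.

\begin{lemma}\label{lem:entry}
Suppose that A\ref{as:kernel} and A\ref{as:smooth} hold and that $p\le n^\xi$ for
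some $\xi\ge0$. There is a constant $C_1$ such that, for all large $n$ and every
$t_0$,
\begin{equation}\label{eq:entry}
\prob{|\hat S-\Sigma_0|_\infty>\delta_n}\le n^{-2},\qquad
\text{where }\ \delta_n=C_1\sqrt{\frac{\log n}{n^{2/3}}}.
\end{equation}
\end{lemma}

\begin{proof}
For $h\le1/2$, one of the intervals $[t_0-h,t_0]$ and $[t_0,t_0+h]$ lies in
$[0,1]$. The points $|t_k-t_0|/h$ that come from this interval form a grid in
$[0,1]$ of mesh $1/(nh)\to0$. Hence
$(nh)^{-1}\sum_kK((t_k-t_0)/h)\ge\int_0^1K-o(1)=1/2-o(1)$, and so
$w=O(1/(nh))=O(n^{-2/3})$.

The matrix $\E\hat S$ is an average of matrices $\Sigma(t_k)$ with
$|t_k-t_0|\le h$, so $|\E\hat S-\Sigma_0|_\infty\le C_0h$. Now apply
Lemma~\ref{lem:deviation} of Section~\ref{sec:deviation} to each entry, with
$x=(2\xi+3)\log n$, which is at most $1/w$ for large $n$. Outside an event of
probability at most $2p^2e^{-x}\le n^{-2}$,
\[
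|\hat S-\Sigma_0|_\infty\le C_0h+8v\sqrt{wx}=O\big(n^{-1/3}\sqrt{\log n}\big).
\qedhere
\]
\end{proof}

\begin{remark}
The risk consistency theorem of~\cite{ZLW08} follows by the argument given there.
Let $R(\Theta)=\tr(\Theta\Sigma_0)-\log\det\Theta$, and define $\hat R$ in the
same way with $\hat S$ in place of $\Sigma_0$. On the set
$\{\Theta\succ0:|\Theta|_1\le L_n\}$ we have
$|R-\hat R|\le L_n|\hat S-\Sigma_0|_\infty$. With probability at least
$1-n^{-2}$, a minimizer of $\hat R$ over this set therefore minimizes $R$ over
it to within $2L_n\delta_n$. This tends to zero when
$L_n=o(n^{1/3}/\sqrt{\log n})$.
\end{remark}

\section{Frobenius Norm Consistency}

We now prove the main theorem. It requires one more assumption.

\begin{assumption}\label{as:frob}
$p+s=o(n^{2/3}/\log n)$, and $\varphi_{\min}(\Sigma_0)\ge\underline k$ for a
constant $\underline k>0$.
\end{assumption}

In particular $p\le n$ for large $n$, so Lemma~\ref{lem:entry} applies. In the
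theorem, $C_1$ may be any constant for which~\eqref{eq:entry} holds.

\begin{theorem}\label{thm:frob}
Suppose that A\ref{as:kernel}--A\ref{as:frob} hold, and let
$\lambda_n\asymp\sqrt{\log n/n^{2/3}}$ with $\lambda_n\ge\delta_n$. Then for all
large $n$, with probability at least $1-n^{-2}$,
\[
\fnorm{\hat\Theta_n(t_0)-\Theta_0}\le\frac{4\lambda_n\sqrt{p+s}}{\underline k^2}
=O\left(\sqrt{\frac{(p+s)\log n}{n^{2/3}}}\right).
\]
\end{theorem}

The theorem follows from a deterministic lemma, which places no restriction on
$p$, $s$ or the spectrum of $\Theta_0$.

\begin{lemma}\label{lem:key}
If $|\hat S-\Sigma_0|_\infty\le\lambda$, then
$\fnorm{\hat\Theta-\Theta_0}\le
2\lambda\sqrt{p+s}\,\twonorm{\Theta_0}\twonorm{\hat\Theta}$.
\end{lemma}

\begin{proof}
We first recall the usual first-order condition~\cite{BGD08,FHT08}. Along the
line $\hat\Theta+u(e_ie_j^T+e_je_i^T)$, the smooth part of~\eqref{eq:estimator}
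has derivative $2(\hat S_{ij}-\hat\sigma_{ij})$ at $u=0$. For small $u$, the
penalty changes by $2\lambda u\,\mathrm{sign}(\hat\theta_{ij})$ if
$\hat\theta_{ij}\ne0$, and by $2\lambda|u|$ otherwise. Since $u=0$ is a minimum,
\begin{equation}\label{eq:kkt}
|\hat\sigma_{ij}-\hat S_{ij}|\le\lambda,\qquad
(\hat\sigma_{ij}-\hat S_{ij})\,\hat\theta_{ij}=\lambda|\hat\theta_{ij}|.
\end{equation}

Put $\Delta=\hat\Theta-\Theta_0$ and $D=\Sigma_0-\hat\Sigma$. By~\eqref{eq:kkt}
and the hypothesis, $|D_{ij}|\le2\lambda$ and $D_{ij}\hat\theta_{ij}\le0$. At a
zero entry of $\Theta_0$ we have $\Delta_{ij}=\hat\theta_{ij}$, and thus
$D_{ij}\Delta_{ij}\le0$. The Cauchy--Schwarz inequality on the other $p+s$
entries gives
\[
\tr(D\Delta)=\sum_{i,j}D_{ij}\Delta_{ij}\le2\lambda\sqrt{p+s}\,\fnorm{\Delta}.
\]
On the other hand $D=\Sigma_0\Delta\hat\Sigma$, so
\[
\tr(D\Delta)=\fnorm{\Sigma_0^{1/2}\Delta\hat\Sigma^{1/2}}^2
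\ge\varphi_{\min}(\Sigma_0)\,\varphi_{\min}(\hat\Sigma)\,\fnorm{\Delta}^2
=\frac{\fnorm{\Delta}^2}{\twonorm{\Theta_0}\twonorm{\hat\Theta}}.
\]
Comparing the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frob}]
Let $\eta=2\lambda_n\sqrt{p+s}/\underline k$. By A\ref{as:frob},
$\twonorm{\Theta_0}\le1/\underline k$, and $\eta\le1/2$ for large $n$. By
Lemmas~\ref{lem:entry} and~\ref{lem:key}, with probability at least $1-n^{-2}$,
\[
\fnorm{\Delta}\le\eta\twonorm{\hat\Theta}
\le\eta\big(\twonorm{\Theta_0}+\fnorm{\Delta}\big)
\le\eta/\underline k+\tfrac12\fnorm{\Delta}.
\]
Hence $\fnorm{\Delta}\le2\eta/\underline k$.
\end{proof}

\begin{remark}\label{rem:compare}
The estimator, the bandwidth, the growth condition on $p+s$ and the rate are
those of~\cite{ZLW08}. The Lipschitz condition in A\ref{as:smooth} follows from
the bound on $\sigma_{ij}'$ assumed there. We do not need the further assumptions
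that $\sigma_{ij}''$ is bounded and that $\varphi_{\min}(\Theta_0)=\Omega(r_n)$.
The normalization and Riemann integrability of $K$ are used
in~\cite[Section~5.1]{ZLW08}.

Two of our conditions appear in the original proof rather than in the original
statement. One is $\lambda_n\ge\delta_n$: that proof takes
$\lambda_n=\delta_n/\varepsilon$ with $0<\varepsilon<1$. The other is the bound
on the variances. It is assumption A2 of~\cite{ZLW08}, and the constant in the
large deviation bound of that paper depends on it. Section~\ref{sec:examples}
shows that the conclusion is false if either condition is omitted.
\end{remark}

\section{Large Deviation Inequalities}\label{sec:deviation}

It remains to prove the tail bound used in Lemma~\ref{lem:entry}.
In~\cite{ZLW08}, such a bound is obtained by computing the moment generating
function of a product of correlated normals and expanding it to fourth order.
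The textbook argument for Bernstein's inequality
(see~\cite[Sections~2.7--2.8]{Ver18}) is enough, and it does not require the
variables to be identically distributed. We give it in full.

\begin{lemma}\label{lem:deviation}
Suppose that $\sigma_{ii}(t_k)\le v$ for all $i$ and $k$. Then for all $i,j$ and
$0<x\le1/w$,
\[
\prob{|\hat S_{ij}-\E\hat S_{ij}|>8v\sqrt{wx}}\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
The variables $X_k=(Z_{ki}Z_{kj}-\sigma_{ij}(t_k))/(4v)$ are independent and
centered, and $|X_k|\le\frac14+(Z_{ki}^2+Z_{kj}^2)/(8v)$. By the Cauchy--Schwarz
inequality, $\E e^{|X_k|}\le e^{1/4}\,\E e^{g^2/4}=e^{1/4}\sqrt2<2$. So for
$|a|\le1$,
\[
\E e^{aX_k}\le1+a^2\sum_{m\ge2}\frac{\E|X_k|^m}{m!}\le1+a^2\le e^{a^2}.
\]
Take $b=\sqrt{x/w}$. Then $bw_k\le1$ and $\sum_kw_k^2\le w$, so Markov's
inequality gives, for either sign,
\[
\mathbf{P}\Big(\pm\sum_kw_kX_k>2\sqrt{wx}\Big)
\le\exp\big(-2b\sqrt{wx}+b^2w\big)=e^{-x}.
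\]
Since $\hat S_{ij}-\E\hat S_{ij}=4v\sum_kw_kX_k$, the lemma follows.
\end{proof}

The proof of Theorem~\ref{thm:frob} is now complete.

\section{Examples}\label{sec:examples}

The examples in this section play no part in the proof. They show the limits of
the statements above.

First, the constant in Lemma~\ref{lem:key} is sharp. If $\Sigma_0=I$ and
$\hat S=(1+\lambda)I$, then $\hat\Theta=(1+2\lambda)^{-1}I$, and both sides of
the inequality equal $2\lambda\sqrt p/(1+2\lambda)$.

Next we turn to the two conditions discussed in Remark~\ref{rem:compare}.

\begin{proposition}\label{prop:needed}
Let $K=\frac12\mathbf{1}_{[-1,1]}$, $h=n^{-1/3}$, $t_0=1$ and
$p=\lfloor\sqrt n\rfloor$. Let $\Sigma(t)=v_nI$ for all $t$, where
$1\le v_n\le\log n$. Let $\lambda=c\sqrt{\log n/n^{2/3}}$, where $c>0$ is fixed
and $c\le v_n/8$ for large $n$. Then
$\fnorm{\hat\Theta-\Theta_0}/r_n\to\infty$ in probability.
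\end{proposition}

Here $s=0$ and $r_n\le n^{-1/12}\sqrt{\log n}$, so every hypothesis listed in the
statement in~\cite{ZLW08} is satisfied. The choice $v_n=1$, $c=1/8$ shows that
the constant in $\lambda_n$ must be large enough. The choice $v_n=\log n$ shows
that, without a bound on the variances, no constant is large enough.

\begin{proof}
The matrix $\hat S$ is a plain average of $N$ iid terms, where
$n^{2/3}\le N\le2n^{2/3}$. Fix $i$ and condition on the $i$th coordinates of the
data. The entries $\hat S_{ij}$, $j\ne i$, are then independent
$N(0,v_n\hat S_{ii}/N)$ variables. By the law of large numbers,
$\hat S_{ii}\ge v_n/2$ with probability $1-o(1)$. In that case their standard
deviation is at least $v_n/(2n^{1/3})$, and each satisfies
$|\hat S_{ij}|\ge2\lambda$ with conditional probability at least
\[
\prob{|g|\ge\tfrac12\sqrt{\log n}}=n^{-1/8+o(1)}.
\]
The number of such entries in row $i$ is then conditionally binomial with mean at
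least $n^{3/8-o(1)}$. By Chebyshev's inequality, this number exceeds $n^{1/4}$
with probability $1-o(1)$. The probability is the same for every row. By Markov's
inequality, with probability $1-o(1)$ at least half of the rows have this
property.

Let $\Delta$ and $D$ be as in the proof of Lemma~\ref{lem:key}. The
condition~\eqref{eq:kkt} holds for every $\lambda>0$, so each entry counted above
has $|D_{ij}|=|\hat\sigma_{ij}|\ge\lambda$. Thus
$\fnorm{D}\ge\lambda n^{1/8}\sqrt{p/2}=c\,n^{1/8}r_n/\sqrt2$. If
$\fnorm{\Delta}\le1/(2v_n)$, then $\twonorm{\hat\Sigma}\le2v_n$, and
$D=\Sigma_0\Delta\hat\Sigma$ gives $\fnorm{D}\le2v_n^2\fnorm{\Delta}$. Hence,
with probability $1-o(1)$,
\[
\frac{\fnorm{\Delta}}{r_n}\ge
\min\left\{\frac1{2v_nr_n},\ \frac{c\,n^{1/8}}{2\sqrt2\,v_n^2}\right\}\to\infty.
\qedhere
\]
\end{proof}

\section{Conclusions and Extensions}

The rate of Zhou, Lafferty and Wasserman follows from an entrywise tail bound and
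two estimates of the single quantity
$\tr\{(\Sigma_0-\hat\Sigma)(\hat\Theta-\Theta_0)\}$. The first-order condition
bounds it from above, and an exact factorization bounds it from below.

Three extensions need no new argument. First, the constants do not depend on
$t_0$. If A\ref{as:frob} holds uniformly over the sampling times, then the bound
of Theorem~\ref{thm:frob} holds at all of them at once, with probability at least
$1-(n+1)n^{-2}$. Second, the diagonal may be left unpenalized, as
in~\cite{RBLZ08}. Then $\hat\sigma_{ii}=\hat S_{ii}$, so $|D_{ii}|\le\lambda$,
and Lemma~\ref{lem:key} uses the sign of $D_{ij}\hat\theta_{ij}$ only off the
diagonal. Third, the proof of Theorem~\ref{thm:frob} uses normality only through
the bound $\E\exp(Z_{ki}^2/(4v))\le\sqrt2$. After enlarging $v$, it therefore
covers independent centered vectors whose coordinates are uniformly sub-Gaussian.

\end{document}
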